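\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}
\usepackage{cite}
\newtheoremstyle{normalstyle}{}{}{\normalfont}{}{\normalfont}{.}{ }{}
\theoremstyle{normalstyle}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{example}{\textit{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ga}{G^{(\alpha)}}
\newcommand{\Ba}{B^{(\alpha)}}
\newcommand{\Sa}{\Sigma^{(\alpha)}}

\begin{document}
\title{A Sharp Generalized Cram\'er--Rao Bound and the Local Asymptotic Optimality of the BHHJ Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Basu--Harris--Hjort--Jones (BHHJ) divergence induces the $\alpha$-Fisher information metric, from which Dhadumia and Kumar (2025) derived a generalized Cram\'er--Rao bound. We show that this metric leads to an optimality theorem for the BHHJ estimator among all estimators. The setting is a smooth parametric model satisfying a domination condition, with $\alpha>0$ and a real linear function of the parameter as the target. We determine all pairs $(v,w)$ for which some estimator has, locally and asymptotically, mean squared error at most $v/n+2wB$, where $B$ is the BHHJ divergence between the sampling distribution and the model distribution. The least $w$ is given by the inverse $\alpha$-Fisher information. For this $w$, the least $v$ is the asymptotic variance of the BHHJ estimator, and an estimator that attains both is asymptotically equivalent to the BHHJ estimator. The same constants give the first two terms of the local minimax risk over neighborhoods $2B\le\rho^2$ when $n^{-1/2}\ll\rho\ll n^{-1/3}$. We also bound, for every sample size, the variance caused by outliers from the escort distribution. As the proportion of outliers vanishes, the BHHJ estimator minimizes the average of this variance over the parameter among all consistent estimators.
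\end{abstract}

\section{Introduction}
\label{sec:intro}
Information geometry treats a statistical model as a Riemannian manifold. The subject began with Rao's observation that the Fisher information is a metric \cite{Rao}. Amari and Nagaoka \cite[Sec.~2.5]{AN} obtained the Cram\'er--Rao lower bound (CRLB) from this metric, and Eguchi \cite{Eguchi} showed how other divergences induce metrics of their own. The classical CRLB owes much of its importance to H\'ajek's theorem \cite{Hajek}. For a real parameter, the CRLB asymptotically bounds the local minimax risk of every estimator. The maximum likelihood estimator (MLE) attains it, and any estimator that attains it is asymptotically equivalent to the MLE. This paper proves the corresponding facts for a standard robust estimator. We first fix the notation.

Let $S=\{p_\theta:\theta\in\Theta\}$ be a family of strictly positive densities on a $\sigma$-finite measure space $(\mathcal X,\mu)$, with $\Theta\subset\mathbb R^k$ open. Integrals over $\mathcal X$ are with respect to $\mu$. The score is $s_\theta\coloneqq\nabla_\theta\log p_\theta$, and the Fisher information matrix is $G(\theta)\coloneqq\E_\theta[s_\theta s_\theta^\top]$. We observe an i.i.d.\ sample $\mathbf X=(X_1,\dots,X_n)$ from a density $q$ and write $P_nf\coloneqq\frac1n\sum_if(X_i)$. In robust estimation $q$ is only close to $p_\theta$. The usual example is the mixture
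\begin{equation}
\label{eq:mixture}
q=(1-\epsilon)p_\theta+\epsilon\delta,
\end{equation}
where $\delta$ is the density of the outliers.

For $\alpha>0$, the BHHJ (or density power) divergence \cite{BHHJ} is
\begin{equation}
\label{eq:div}
\Ba(q,p)\coloneqq\int\Big\{\frac{p^{1+\alpha}}{1+\alpha}-\frac{qp^\alpha}{\alpha}+\frac{q^{1+\alpha}}{\alpha(1+\alpha)}\Big\}.
\end{equation}
The BHHJ estimator $\hat\theta$ maximizes $P_nm_\theta$, where
\[
m_\theta(x)\coloneqq\frac{p_\theta(x)^\alpha}{\alpha}-\frac1{1+\alpha}\int p_\theta^{1+\alpha}.
\]
Eguchi's construction applied to \eqref{eq:div} gives the $\alpha$-Fisher information matrix $\Ga(\theta)\coloneqq\E_\theta[p_\theta^\alpha s_\theta s_\theta^\top]$. Under $p_\theta$, the asymptotic covariance of $\hat\theta$ is the sandwich matrix
\[
\Sa\coloneqq[\Ga]^{-1}K^{(\alpha)}[\Ga]^{-1},\quad K^{(\alpha)}\coloneqq V_\theta[p_\theta^\alpha s_\theta],
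\]
where $V$ denotes variance or covariance.

For finite $\mathcal X$, Dhadumia and Kumar \cite{DK1} bounded the covariance of an unbiased estimator under the escort distribution
\begin{equation}
\label{eq:escort}
p_{\alpha,\theta}\coloneqq p_\theta^{1-\alpha}/Z_\theta,\qquad Z_\theta\coloneqq\int p_\theta^{1-\alpha}.
\end{equation}
For one observation their lower bound is $Z_\theta^{-1}[\Ga(\theta)]^{-1}$, and for $n$ observations it is the same expression for the joint distribution. They showed that an estimator attaining the bound has a covariance of sandwich form, and they proposed the bound as a benchmark for robust estimation. Extensions to other divergences and to continuous support followed in \cite{DK2,D3}. These results leave open whether the BHHJ estimator is itself optimal, and whether $\Sa$ is a lower bound. Some robustness requirement is needed for the latter, since the MLE has a smaller asymptotic covariance in general.

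We answer both questions in terms of the ordinary mean squared error. Fix $c\in\mathbb R^k\setminus\{0\}$ and consider guarantees of the form
\begin{equation}
\label{eq:guarantee}
\E_q(T_n-c^\top\theta)^2\le\frac vn+2w\,\Ba(q,p_\theta)+\text{smaller terms}.
\end{equation}
Here $v$ is the cost of sampling and $w$ is the cost of departing from the model. Under condition (R) below, we find all pairs $(v,w)$ for which \eqref{eq:guarantee} can hold locally as $n\to\infty$. The estimators need not be unbiased, regular or asymptotically linear. The least $w$ is $c^\top[\Ga]^{-1}c$. For this $w$ the least $v$ is $c^\top\Sa c$, and up to asymptotic equivalence only the BHHJ estimator attains both.

\begin{remark}
\label{rem:b}
We can write $\Ba(q,p)=\int p^{1+\alpha}b(q/p)$ with
\[
b(y)\coloneqq\frac{y^{1+\alpha}-1-(1+\alpha)(y-1)}{\alpha(1+\alpha)}.
\]
For $\alpha\le1$ we have $b(y)\le C|y-1|^{1+\alpha}$. The mixture \eqref{eq:mixture} then satisfies $\Ba(q,p_\theta)\le C\epsilon^{1+\alpha}\int|\delta-p_\theta|^{1+\alpha}$. Thus \eqref{eq:guarantee} covers outliers that lie arbitrarily far away, provided that they are not too concentrated.
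\end{remark}

The paper proceeds as follows. Section~\ref{sec:geometry} introduces a family of metrics that joins the Fisher--Rao metric to the $\alpha$-Fisher information metric, and proves a lower bound for an arbitrary divergence, with two corollaries. Section~\ref{sec:main} contains the main result and the expansion of the minimax risk. Section~\ref{sec:mixture} treats the mixture \eqref{eq:mixture} with escort outliers, where the one-observation bound of \cite{DK1} appears as an exact limit. Section~\ref{sec:summary} concludes.

The closest earlier works are the following. Escort bounds go back to Naudts \cite{Naudts}. Roy et al.\ \cite{Roy} optimize variance under a breakdown constraint within a class of minimum divergence estimators. Minimum distance estimators have local minimax properties for Hellinger and Cram\'er--von Mises distances \cite{Beran,Millar}. Donoho and Liu \cite{DL} showed that minimum distance functionals have the least bias sensitivity in their own Hilbertian metric, and our value of the least $w$ is an instance of their principle. Bias and variance are balanced over asymptotically linear estimators in \cite{Rieder,BW,AK}, and our influence functions $\psi_\tau$ are of the ridge type found in \cite{BW,AK}. The reduction to a hardest one-dimensional family comes from the Gaussian theory of Donoho \cite{Donoho} and Low \cite{Low}, and penalized worst-case risks are studied in \cite{ALS}. Concerning Section~\ref{sec:mixture}, a quadratic stability criterion is optimized among M-estimators in \cite{SMS}, and Cram\'er--Rao theories for sensitivity to small additive noise are developed in \cite{GJS,JYGS}.

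\section{A family of metrics and a lower bound for all estimators}
\label{sec:geometry}
Throughout, $\alpha>0$ is fixed and the model satisfies the following condition.

\smallskip
\noindent(R) The map $\theta\mapsto p_\theta$ is one-to-one, $G(\theta)$ is positive definite, and $\log p_\theta(x)$ is $C^3$ in $\theta$. With $L_\theta\coloneqq1+\sum_{j=1}^3\|\nabla_\theta^j\log p_\theta\|$, the function $\sup_{\theta\in\Theta_1}p_\theta L_\theta^r$ is bounded and integrable for every compact $\Theta_1\subset\Theta$ and every $r\ge0$.
\smallskip

The last requirement is automatic when $\mathcal X$ is finite. Condition (R) also holds for the normal, Poisson, exponential, logistic and Cauchy families. It makes $p_\theta^\alpha L_\theta^r$ bounded, and it justifies the differentiations under the integral sign in this section and the next.

Fix $\theta$, and write $p=p_\theta$, $s=s_\theta$ and $\E=\E_\theta$. A tangent vector at $p$ has an e-representation $u$ with $\E u=0$. Its squared length is $\E u^2$ in the Fisher--Rao metric and $\|u\|_\alpha^2\coloneqq\E[p^\alpha u^2]$ in the $\alpha$-Fisher information metric. If $u$ is bounded, then
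\begin{equation}
\label{eq:local}
2\Ba\big(p(1+tu),p_{\theta+h}\big)=\|tu-h^\top s\|_\alpha^2+O(|t|^3+|h|^3).
\end{equation}
Indeed, the left side is $C^3$ in $(t,h)$ near the origin, and its Taylor polynomial follows from $b(1)=b'(1)=0$ and $b''(1)=1$.

For $0<\tau<\infty$, define
\begin{gather*}
\omega\coloneqq\frac{p^\alpha}{p^\alpha+\tau},\qquad
\xi\coloneqq-\frac{\E[\omega s]}{\E[1-\omega]},\\
\phi_\tau\coloneqq\omega s+(1-\omega)\xi,
\end{gather*}
and the positive definite matrix
\begin{equation}
\label{eq:H}
H_\tau\coloneqq\E[\phi_\tau s^\top]=\E[\omega ss^\top]+\E[1-\omega]\,\xi\xi^\top.
\end{equation}
A direct calculation gives
\begin{equation}
\label{eq:EL}
\E\phi_\tau=0,\qquad\phi_\tau=\xi+p^\alpha(s-\phi_\tau)/\tau.
\end{equation}
These equations say that $u=h^\top\phi_\tau$ solves the convex problem
\[
h^\top H_\tau h=\min_{\E u=0}\big\{\E u^2+\tau^{-1}\|h^\top s-u\|_\alpha^2\big\}.
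\]
So $H_\tau$ is the metric obtained by splitting a tangent vector of $S$ in the cheapest way between the two geometries. We also put
\begin{align*}
\psi_\tau&\coloneqq H_\tau^{-1}\phi_\tau,&u_\tau&\coloneqq c^\top H_\tau^{-1}(s-\phi_\tau)/\tau,\\
\psi_\infty&\coloneqq[\Ga]^{-1}\nabla m_\theta,&u_\infty&\coloneqq c^\top[\Ga]^{-1}s.
\end{align*}
Here $\nabla m_\theta=p^\alpha s-\E[p^\alpha s]$, so $\psi_\infty$ is the influence function of the BHHJ estimator. For $0<\tau\le\infty$, let
\[
v_\tau\coloneqq\E(c^\top\psi_\tau)^2,\qquad w_\tau\coloneqq\|u_\tau\|_\alpha^2 .
\]
In particular,
\begin{equation}
\label{eq:endpoint}
v_\infty=c^\top\Sa c,\qquad w_\infty=c^\top[\Ga]^{-1}c .
\end{equation}

\begin{proposition}
\label{prop:metric}
Let $0<\tau\le\infty$.
\begin{enumerate}
\item[(a)] $\psi_\tau$ is bounded, $\E\psi_\tau=0$, $\E[\psi_\tau s^\top]$ is the identity matrix, and $c^\top\psi_\tau-p^\alpha u_\tau$ is constant on $\mathcal X$.
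\item[(b)] $w_\tau\ge w_\infty$. If $\tau<\infty$, then $v_\tau+\tau w_\tau=c^\top H_\tau^{-1}c$.
\item[(c)] $\psi_\tau$ and $u_\tau$ are continuous functions of $\tau\in(0,\infty]$ with values in $L^2(p)$. Moreover, $\tau H_\tau\to\Ga$ as $\tau\to\infty$, and $H_\tau\to G$ as $\tau\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from \eqref{eq:H}, \eqref{eq:EL} and $\omega\le p^\alpha/\tau$. Since $\E u_\infty=0$, part (a) gives
\[
w_\infty=\E[c^\top\psi_\tau\,u_\infty]=\E[p^\alpha u_\tau u_\infty]\le\sqrt{w_\tau w_\infty}.
\]
Similarly $w_\tau=\E[c^\top\psi_\tau\,u_\tau]$. For finite $\tau$ we have
\begin{equation}
\label{eq:split}
c^\top\psi_\tau+\tau u_\tau=c^\top H_\tau^{-1}s.
\end{equation}
Multiplying by $c^\top\psi_\tau$ and taking expectations completes (b).

Part (c) follows by dominated convergence. As $\tau\to\infty$, $\tau\omega\to p^\alpha$ boundedly, so $\tau\phi_\tau\to\nabla m_\theta$ in $L^2(p)$. As $\tau\to0$, $\omega\to1$, and the Cauchy--Schwarz inequality gives $\E[1-\omega]\,|\xi|^2\le\E[(1-\omega)|s|^2]\to0$.
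\end{proof}

If $Z_\theta<\infty$, then $w_\tau/Z_\theta$ is the escort variance of $c^\top\psi_\tau$, and $w_\tau\ge w_\infty$ is the inequality of \cite{DK1} for one observation.

We now make \eqref{eq:guarantee} precise. Let $D$ be any non-negative function of two densities. A sequence of real estimators $T_n$ \emph{attains} $(v,w)\in[0,\infty)^2$ at $\theta_0$ if, for every $M<\infty$,
\begin{equation}
\label{eq:attain}
\limsup_{n\to\infty}\ \sup_{\theta,q}\ n\big\{\E_q(T_n-c^\top\theta)^2-2wD(q,p_\theta)\big\}\le v.
\end{equation}
The supremum is over $n|\theta-\theta_0|^2\le M$ and $nD(q,p_\theta)\le M$. Unless stated otherwise, $D=\Ba$. In statements about attainment, $p$, $\E$, $H_\tau$, $\psi_\tau$, $v_\tau$ and $w_\tau$ are taken at $\theta_0$. A \emph{weak limit} means a limit in distribution, under sampling from $p$, along a subsequence.

\begin{theorem}
\label{thm:key}
Let $T_n$ attain $(v,w)$ at $\theta_0$ for $D$. Let $u$ be bounded with $\E u=0$, and put $q_{n,t}\coloneqq p(1+tu/\sqrt n)$. Suppose that $h\in\mathbb R^k$ and $d>0$ satisfy
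\[
\limsup_{n\to\infty}2nD\big(q_{n,t},p_{\theta_0+th/\sqrt n}\big)\le d\,t^2\quad\text{for all }t\in\mathbb R .
\]
Let $0<\tau<\infty$, $N\coloneqq\E u^2+d/\tau$ and $\beta\coloneqq c^\top h$. Then $\sqrt n\,(T_n-c^\top\theta_0-\beta P_nu/N)$ is tight under $p$, and each of its weak limits $Y$ satisfies
\begin{equation}
\label{eq:key}
v+\tau w\ge\frac{\beta^2}{N}+\sqrt{\frac d{\tau N}}\;\E Y^2 .
\end{equation}
\end{theorem}
\begin{proof}
Put $F_n\coloneqq\sqrt n(T_n-c^\top\theta_0)$, $\Delta_n\coloneqq\sqrt nP_nu$ and $\sigma^2\coloneqq\E u^2$. By \eqref{eq:attain},
\begin{equation}
\label{eq:Fn}
\limsup_{n\to\infty}\E_{q_{n,t}}(F_n-t\beta)^2\le v+wd\,t^2 .
\end{equation}
The case $t=0$ shows that $(F_n,\Delta_n)$ is tight under $p$. Consider any subsequence along which it converges in distribution to a pair $(F,\Delta)$. Then $\Delta$ is centered normal with variance $\sigma^2$. As $u$ is bounded, the log-likelihood ratio of $q_{n,t}$ to $p$ for the sample is $t\Delta_n-t^2\sigma^2/2+o_P(1)$.

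We use Le Cam's third lemma \cite[Lem.~6.4, Th.~6.6]{vdV}: if a statistic and a likelihood ratio converge jointly to $(F,\Lambda)$ with $\E\Lambda=1$, then under the alternative the statistic converges to the law $A\mapsto\E[1_A(F)\Lambda]$. Together with \eqref{eq:Fn} and the portmanteau lemma, this gives
\[
\E\big[(F-t\beta)^2e^{t\Delta-t^2\sigma^2/2}\big]\le v+wd\,t^2\quad\text{for all }t .
\]
Integrate over $t$ against the centered normal law with variance $\tau/d$. Completing the square in $t$, we obtain
\[
\E\Big[\bar\Lambda\Big\{\Big(F-\frac{\beta\Delta}N\Big)^2+\frac{\beta^2}N\Big\}\Big]\le v+\tau w,
\]
where $\bar\Lambda\coloneqq\sqrt{d/(\tau N)}\,e^{\Delta^2/(2N)}$. Since $\E\bar\Lambda=1$ and $\bar\Lambda\ge\sqrt{d/(\tau N)}$, inequality \eqref{eq:key} follows.
\end{proof}

In the two corollaries, $T_n$ attains $(v,w)$ at $\theta_0$ for $\Ba$, and
\[
Y_{n,\tau}\coloneqq\sqrt n\,\big(T_n-c^\top\theta_0-c^\top P_n\psi_\tau\big).
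\]

\begin{corollary}
\label{cor:tau}
For $0<\tau<\infty$, the sequence $Y_{n,\tau}$ is tight, and each weak limit $Y_\tau$ satisfies
\[
v+\tau w\ge c^\top H_\tau^{-1}c+\Big(1+\frac{v_\tau}{\tau w_\tau}\Big)^{-1/2}\E Y_\tau^2 .
\]
\end{corollary}
\begin{proof}
Apply \textit{Theorem}~\ref{thm:key} with $u=c^\top\psi_\tau$ and $h=H_\tau^{-1}c$. By \eqref{eq:local} and \eqref{eq:split}, we may take $d=\tau^2w_\tau$. Then $N=v_\tau+\tau w_\tau=\beta$ by \textit{Proposition}~\ref{prop:metric}(b).
\end{proof}

\begin{corollary}
\label{cor:end}
We have $w\ge w_\infty$. If $w=w_\infty$, then $Y_{n,\infty}$ is tight, and each weak limit $Y_\infty$ satisfies $v\ge v_\infty+\E Y_\infty^2$.
\end{corollary}
\begin{proof}
\textit{Corollary}~\ref{cor:tau} and \textit{Proposition}~\ref{prop:metric}(b) give $v+\tau w\ge v_\tau+\tau w_\infty$ for all finite $\tau$. Hence $w\ge w_\infty$. If $w=w_\infty$, they give
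\[
\E Y_\tau^2\le\Big(1+\frac{v_\tau}{\tau w_\tau}\Big)^{1/2}(v-v_\tau).
\]
Fix $\tau$. The difference $Y_{n,\tau}-Y_{n,\infty}$ has second moment $\E(c^\top\psi_\tau-c^\top\psi_\infty)^2$, so $Y_{n,\infty}$ is tight. Given a weak limit $Y_\infty$, pass to a further subsequence along which $(Y_{n,\tau},Y_{n,\infty})$ converges. Then
\[
\|Y_\infty\|_2\le\|Y_\tau\|_2+\|c^\top(\psi_\tau-\psi_\infty)\|_{L^2(p)} .
\]
Let $\tau\to\infty$ and use \textit{Proposition}~\ref{prop:metric}(c).
\end{proof}

\section{A Sharp Generalized Cram\'er--Rao bound}
\label{sec:main}
Fix compact sets $\Theta_0,\Theta_1\subset\Theta$, with $\Theta_0$ contained in the interior of $\Theta_1$. From now on, the BHHJ estimator $\hat\theta$ is any measurable maximizer of $P_nm_\theta$ over $\Theta_1$. Showing the dependence of $\psi_\tau$ on the parameter, we define
\[
\hat\theta_\infty\coloneqq\hat\theta,\qquad\hat\theta_\tau\coloneqq\hat\theta+P_n\psi_{\tau,\hat\theta}\quad(0<\tau<\infty).
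\]
These estimators use neither $\theta_0$ nor the size of the departure from the model. Our main result is the following.

\begin{theorem}
\label{thm:main}
Assume (R), and let $\theta_0$ be an interior point of $\Theta_0$.

(a) A pair $(v,w)\in[0,\infty)^2$ is attained at $\theta_0$ by some sequence of estimators if and only if
\begin{equation}
\label{eq:CRLB}
v+\tau w\ge c^\top H_\tau^{-1}c\quad\text{for all }0<\tau<\infty .
\end{equation}

(b) The least attainable $w$ is $c^\top[\Ga]^{-1}c$. For this $w$, the least attainable $v$ is $c^\top\Sa c$.

(c) For each $0<\tau\le\infty$ there is a constant $C_\tau$ such that, for all $n$, all $\theta\in\Theta_0$ and all densities $q$, with $B\coloneqq\Ba(q,p_\theta)$,
\begin{multline}
\label{eq:oracle}
\E_q(c^\top\hat\theta_\tau-c^\top\theta)^2\\
\le\frac{v_\tau(\theta)}n+2w_\tau(\theta)B+C_\tau\Big(B+\frac1n\Big)^{3/2}.
\end{multline}
In particular, $c^\top\hat\theta_\tau$ attains $(v_\tau,w_\tau)$ at $\theta_0$.

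(d) If $T_n$ attains $(v_\tau,w_\tau)$ at $\theta_0$ for some $0<\tau\le\infty$, then $\sqrt n(T_n-c^\top\hat\theta_\tau)\to0$ in probability under $p_{\theta_0}$.
\end{theorem}

Letting $\tau\to0$ in \eqref{eq:CRLB} gives the classical bound $v\ge c^\top G^{-1}c$. At the other end, (b), (c) and (d) with $\tau=\infty$ are the optimality and uniqueness of the BHHJ estimator.

The proof needs two propositions. Call a family $(f_\theta)_{\theta\in\Theta_1}$ of functions on $\mathcal X$ \emph{tame} if
\[
f_\theta=a_\theta+p_\theta^\alpha g_\theta,\qquad|a_\theta|\le C,\quad|g_\theta|\le CL_\theta^r,
\]
for numbers $a_\theta$ and fixed $C$ and $r$. For vectors and matrices this is meant entrywise. By (R), tame families are uniformly bounded and closed under products. The functions $m_\theta$ and their first three derivatives in $\theta$ are tame. Since $\nabla\omega=\alpha\omega(1-\omega)s$ and $\omega\le p^\alpha/\tau$, so are $\psi_{\tau,\theta}$ and its first two derivatives, for each fixed $\tau$. Below, $C$ denotes constants that do not depend on $n$, $\theta$ or $q$.

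\begin{proposition}
\label{prop:dual}
Let $\theta\in\Theta_0$ and $B=\Ba(q,p_\theta)$.

(a) Let $(f_\theta)$ be tame and real-valued. If $\sigma>0$ and $\sigma\ge\max\{\|g_\theta\|_\alpha,\sqrt{2B}\}$, then
\[
|\E_qf_\theta-\E_\theta f_\theta|\le\sigma\sqrt{2B}+CB/\sigma^2 .
\]

(b) $\int|q-p_\theta|\to0$ as $B\to0$, uniformly in $\theta$ and $q$.
\end{proposition}
\begin{proof}
Put $y=q/p_\theta$ and $r_0=\max\{3,1+1/\alpha\}$. Maximizing over $y\ge0$ shows that, for real $z$,
\begin{align*}
z(y-1)-b(y)&\le\frac{(1+\alpha z)_+^{1+1/\alpha}-1}{1+\alpha}-z\\
&\le\frac{z^2}2+C\big(|z|^3+|z|^{r_0}\big).
\end{align*}
Take $z=tg_\theta$ with $|t|\le1$, and integrate against $p_\theta^{1+\alpha}$. This gives
\[
t(\E_qf_\theta-\E_\theta f_\theta)\le B+t^2\sigma^2/2+C|t|^3 .
\]
The choice $t=\pm\sqrt{2B}/\sigma$ proves (a) when $B>0$. The case $B=0$ is trivial.

For (b), note that $(1-y)_+^2\le Cb(y)$. Let $\bar p=\sup_{\theta\in\Theta_0}p_\theta$ and $\kappa>0$. Splitting according to whether $p_\theta<\kappa$ and using the Cauchy--Schwarz inequality, we get
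\[
\frac12\int|q-p_\theta|=\int p_\theta(1-y)_+\le\int\min(\bar p,\kappa)+\sqrt{\frac{CB}{\kappa^\alpha}} .
\]
The first term on the right tends to $0$ with $\kappa$, because $\bar p$ is integrable.
\end{proof}

Part (a) and boundedness give $|\E_qf_\theta-\E_\theta f_\theta|\le C\sqrt B$ for every tame family and every $q$. With $\zeta\coloneqq B+1/n$, the fourth moment bound for averages of bounded variables then yields
\begin{equation}
\label{eq:fourth}
\E_q|P_nf_\theta-\E_\theta f_\theta|^4\le C\zeta^2 .
\end{equation}

\begin{proposition}
\label{prop:expansion}
Fix $0<\tau\le\infty$. For all $n$, all $\theta\in\Theta_0$ and all $q$,
\[
\E_q\big|\hat\theta_\tau-\theta-P_n\psi_{\tau,\theta}\big|^2\le C\zeta^2 .
\]
\end{proposition}
\begin{proof}
The variable on the left is bounded, so we may assume that $B$ is below any fixed positive number. We have $\E_\theta m_\theta-\E_\theta m_{\theta'}=\Ba(p_\theta,p_{\theta'})$. Hence \eqref{eq:local} gives $\E_\theta\nabla m_\theta=0$ and $\E_\theta\nabla^2m_\theta=-\Ga$. Put
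\[
D_1\coloneqq P_n\nabla m_\theta,\qquad D_2\coloneqq P_n\nabla^2m_\theta+\Ga .
\]

Fix a small $\gamma>0$. By continuity and identifiability, $\Ba(p_\theta,p_{\theta'})$ is bounded away from $0$ for $\theta\in\Theta_0$ and $\theta'\in\Theta_1$ with $|\theta'-\theta|\ge\gamma$. The functions $m_{\theta'}(x)$ are bounded and equicontinuous in $\theta'$, uniformly in $x$. Apply Hoeffding's inequality to these functions on a finite net of $\Theta_1$, and to the entries of $\nabla^2m_\theta$. If $\int|q-p_\theta|$ is small enough, we find that
\begin{equation}
\label{eq:good}
|\hat\theta-\theta|\le\gamma\quad\text{and}\quad\|D_2\|\le\gamma
\end{equation}
outside an event of probability at most $C_\gamma e^{-n/C_\gamma}$. Changing one observation changes all these averages by $O(1/n)$. We may therefore choose the event so that, outside it, \eqref{eq:good} also holds after any one observation is changed arbitrarily.

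By \textit{Proposition}~\ref{prop:dual}(b), this applies when $B$ is small. The exceptional event contributes $O(n^{-2})$ to the expectation. Outside it, $\hat\theta$ is an interior point of $\Theta_1$, and Taylor's formula gives
\[
0=D_1+(D_2-\Ga)(\hat\theta-\theta)+O(|\hat\theta-\theta|^2).
\]
For small $\gamma$ this implies $|\hat\theta-\theta|\le C|D_1|$, and then
\[
\big|\hat\theta-\theta-[\Ga]^{-1}D_1\big|\le C\big(|D_1|^2+\|D_2\|^2\big).
\]
With \eqref{eq:fourth}, this proves the case $\tau=\infty$.

For finite $\tau$, differentiating $\E_\theta\psi_{\tau,\theta}=0$ shows that $-\E_\theta\nabla\psi_{\tau,\theta}$ is the identity matrix. Put $D_3\coloneqq P_n\nabla\psi_{\tau,\theta}-\E_\theta\nabla\psi_{\tau,\theta}$. When \eqref{eq:good} holds,
\[
\hat\theta_\tau-\theta-P_n\psi_{\tau,\theta}=D_3(\hat\theta-\theta)+O(|\hat\theta-\theta|^2).
\]
The norm of this is at most $C(|D_1|^2+\|D_3\|^2)$, and \eqref{eq:fourth} applies again.
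\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (c). Since $\hat\theta_\tau$ is bounded, we may again assume that $B$ is small. Let $f=c^\top\psi_{\tau,\theta}$. The function $w_\tau(\theta)\ge w_\infty(\theta)$ is bounded away from $0$ on $\Theta_0$. Hence \textit{Proposition}~\ref{prop:dual}(a), with $g_\theta=u_\tau$ and $\sigma^2=w_\tau(\theta)$, gives $|\E_qf|\le\sqrt{2w_\tau(\theta)B}+CB$. Since $f^2$ is tame, $\E_qf^2\le v_\tau(\theta)+C\sqrt B$. Therefore
\[
\E_q(P_nf)^2\le\frac{v_\tau(\theta)}n+2w_\tau(\theta)B+C\zeta^{3/2}.
\]
Minkowski's inequality and \textit{Proposition}~\ref{prop:expansion} now give \eqref{eq:oracle}. Attainment follows because $v_\tau$ and $w_\tau$ are continuous in $\theta$.

Part (b) follows from (c), \textit{Corollary}~\ref{cor:end} and \eqref{eq:endpoint}. In (d), the two corollaries show that every weak limit of the tight sequence $Y_{n,\tau}$ is zero. Now apply \textit{Proposition}~\ref{prop:expansion} with $q=p_{\theta_0}$.

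Necessity in (a) is contained in \textit{Corollary}~\ref{cor:tau}. For sufficiency, write \eqref{eq:CRLB} as $v+\tau w\ge v_\tau+\tau w_\tau$. Since $w_\tau$ is continuous in $\tau$, there are three cases.

If $w_\tau=w$ for some finite $\tau$, then $v\ge v_\tau$, and $c^\top\hat\theta_\tau$ attains $(v,w)$.

If $w_\tau>w$ for all finite $\tau$, then $v\ge v_\tau$ for all such $\tau$. Letting $\tau\to\infty$ gives $v\ge v_\infty$ and $w\ge w_\infty$. So $c^\top\hat\theta$ attains $(v,w)$.

If $w_\tau<w$ for all finite $\tau$, note that
\[
\limsup_{\tau\to0}v_\tau\le c^\top G^{-1}c\le v.
\]
Choose $\tau_n\to0$ so slowly that $C_{\tau_n}/\sqrt n\to0$ and that $v_{\tau_n}$ and $w_{\tau_n}$ vary by $o(1)$ over $|\theta-\theta_0|\le n^{-1/4}$. By \eqref{eq:oracle}, $c^\top\hat\theta_{\tau_n}$ attains $(v,w)$.
\end{proof}

The guarantee \eqref{eq:attain} concerns departures of many sizes at once. The next result shows that, over a range of radii, an estimator designed for one known radius cannot do better to order $1/n$. Put $e\coloneqq[\Ga]^{-1}c/\sqrt{w_\infty}$ at $\theta_0$, fix $M>|e|$, and define
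\[
R_n(T)\coloneqq\sup_{|\theta-\theta_0|\le M\rho_n}\ \sup_{2\Ba(q,p_\theta)\le\rho_n^2}\E_q(T-c^\top\theta)^2 .
\]

\begin{theorem}
\label{thm:minimax}
Under the assumptions of \textit{Theorem}~\ref{thm:main}, let $n\rho_n^2\to\infty$ and $n\rho_n^3\to0$. Then, with the infimum taken over all estimators,
\begin{equation}
\label{eq:minimax}
\inf_TR_n(T)=\rho_n^2\,c^\top[\Ga]^{-1}c+\frac{c^\top\Sa c}n+o\Big(\frac1n\Big).
\end{equation}
The risk of the BHHJ estimator has this expansion. If $R_n(T_n)$ also has it, then $\sqrt n(T_n-c^\top\hat\theta)\to0$ in probability under $p_{\theta_0}$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:oracle} with $\tau=\infty$, since $w_\infty(\theta)$ and $v_\infty(\theta)$ are $C^1$.

For the lower bound, suppose that $R_n(T_n)\le\rho_n^2w_\infty+(v+o(1))/n$ along a subsequence, for some real $v$. Let $u=c^\top\psi_\infty$, and define $q_{n,t}$, $F_n$ and $\Delta_n$ as in \textit{Theorem}~\ref{thm:key} and its proof. Put
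\[
h_0\coloneqq[\Ga]^{-1}\E[p^\alpha us],\qquad z\coloneqq u-h_0^\top s .
\]
Then $\E[p^\alpha zs]=0$ and $c^\top h_0=\E u^2=v_\infty$. Also $e^\top\Ga e=1$ and $c^\top e=\sqrt{w_\infty}$.

Fix $t$. For $0\le r_n\le\rho_n$, let $\theta_\pm\coloneqq\theta_0+th_0/\sqrt n\pm r_ne$. By \eqref{eq:local},
\[
2\Ba(q_{n,t},p_{\theta_\pm})=r_n^2+t^2\|z\|_\alpha^2/n+O(\rho_n^3).
\]
We can therefore choose $r_n$ with $nr_n^2=n\rho_n^2-t^2\|z\|_\alpha^2-o(1)$ so that, for large $n$, both pairs $(\theta_\pm,q_{n,t})$ enter the supremum defining $R_n$. The larger of the two risks, multiplied by $n$, is
\[
nr_n^2w_\infty+\E_{q_{n,t}}(F_n-tv_\infty)^2+2r_n\sqrt{nw_\infty}\,\big|\E_{q_{n,t}}F_n-tv_\infty\big| .
\]
Consequently,
\begin{multline*}
\E_{q_{n,t}}(F_n-tv_\infty)^2+2r_n\sqrt{nw_\infty}\,\big|\E_{q_{n,t}}F_n-tv_\infty\big|\\
\le v+w_\infty\|z\|_\alpha^2t^2+o(1).
\end{multline*}
Since $r_n\sqrt n\to\infty$, the mean of $F_n$ under $q_{n,t}$ tends to $tv_\infty$, while its second moment stays bounded.

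Let $(F,\Delta)$ be a weak limit of $(F_n,\Delta_n)$ along this subsequence. Le Cam's third lemma and uniform integrability give
\[
\E F^2\le v,\qquad\E\big[Fe^{t\Delta-t^2v_\infty/2}\big]=tv_\infty\quad\text{for all }t .
\]
Differentiating at $t=0$ gives $\E[F\Delta]=v_\infty=\E\Delta^2$. Hence $\E(F-\Delta)^2\le v-v_\infty$. This shows that $v\ge v_\infty$, which proves \eqref{eq:minimax}. If $v=v_\infty$, it shows that $F_n-\Delta_n\to0$ in probability, and \textit{Proposition}~\ref{prop:expansion} completes the proof.
\end{proof}

\begin{example}
For the normal location model with unit variance and $c=1$,
\[
w_\infty=(2\pi)^{\alpha/2}(1+\alpha)^{3/2},\qquad v_\infty=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}} .
\]
When $\alpha=1$, the neighborhoods in $R_n$ are $L^2$ balls of radius $\rho_n$. In the range of \textit{Theorem}~\ref{thm:minimax}, the minimax risk is
\[
4\sqrt\pi\,\rho_n^2+\frac8{3\sqrt3\,n}+o\Big(\frac1n\Big).
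\]

The bound \eqref{eq:CRLB} also gives the price of full efficiency. Here $\xi=0$, and $(1-H_\tau)/\tau=\E[s^2/(p^\alpha+\tau)]$. If $v=1$, then letting $\tau\to0$ gives $w\ge\int p^{1-\alpha}s^2$. For $\alpha<1$ this is $w_\infty\{(1+\alpha)/(1-\alpha)\}^{3/2}$. For $\alpha\ge1$ it is infinite, so no estimator attains $(1,w)$ for any finite $w$.
\end{example}

\begin{remark}
\label{rem:general}
The argument extends to other divergences when $\mathcal X$ is finite. Let $D(q,p)\in[0,\infty]$ be continuous for $q$ in the closed simplex and $p$ in the open simplex. Assume that it vanishes only for $q=p$, is $C^3$ near the diagonal, and has a positive definite Eguchi metric. Write this metric at $p$ as $\E[u\,Au]$, where $A$ is a self-adjoint operator on the functions of mean zero. Put
\begin{gather*}
\phi_\tau=(A+\tau)^{-1}As,\qquad H_\tau=\E[\phi_\tau s^\top],
\end{gather*}
and replace $\Ga$, $\nabla m_\theta$ and $\|u\|_\alpha^2$ by $\E[(As)s^\top]$, $As$ and $\E[u\,Au]$. Then $c^\top\psi_\tau=Au_\tau$. The identities and limits of \textit{Proposition}~\ref{prop:metric}, and hence both corollaries, follow as before.

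Conversely, in \eqref{eq:attain} we have $q=p(1+u)$ and $\theta=\theta_0+h$ with $u,h=O(n^{-1/2})$. The bias of $c^\top(\theta_0+P_n\psi_\tau)$ is $\E[(u-h^\top s)Au_\tau]$. By the Cauchy--Schwarz inequality, its square is at most $2w_\tau D(q,p_\theta)+o(1/n)$, so this estimator attains $(v_\tau,w_\tau)$. Thus parts (a), (b) and (d) of \textit{Theorem}~\ref{thm:main} hold for $D$, with $\theta_0+P_n\psi_\tau$ in place of $\hat\theta_\tau$ and the new $w_\infty$ and $v_\infty$ in (b).
\end{remark}

\begin{example}
\textit{Theorem}~\ref{thm:key} can be sharp without a Riemannian metric. In the normal location model with $c=1$, let $2D(q,p)=(\frac12\int|q-p|)^2$. Let $u=\max\{-\kappa,\min\{s,\kappa\}\}$ be Huber's score \cite{Huber}, with $\kappa>0$, and put $\ell=\E(|s|-\kappa)_+$. Take $h=1$, $d=\ell^2/4$ and $\tau=\ell/(4\kappa)$. Then $N=\E u^2+\kappa\ell=\E[us]$, and every attainable pair satisfies $v+\tau w\ge1/N$. The estimator $\theta_0+P_nu/N$ attains $(\E u^2/N^2,\,4\kappa^2/N^2)$, for which equality holds. So no estimator improves one of these two constants without worsening the other.
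\end{example}

\section{A finite-sample bound for the mixture model}
\label{sec:mixture}
We return to the mixture \eqref{eq:mixture}, with $0<\epsilon<1$ and with the escort density $\delta=p_{\alpha,\theta}$ as the law of the outliers. In addition to (R), assume that
\begin{equation}
\label{eq:R2}
\int\sup_{\theta\in\Theta_1}p_\theta^{1-\alpha}L_\theta^2<\infty .
\end{equation}
This is automatic for finite $\mathcal X$. For the normal model it holds when $\alpha<1$, and the outliers are then normal with the variance multiplied by $1/(1-\alpha)$.

Generate the sample by declaring each observation to be an outlier with probability $\epsilon$. Let $\mathbf X'$ be obtained from $\mathbf X$ by keeping the clean observations and drawing the outliers afresh. For a real estimator $T$, define
\[
U[T]\coloneqq\frac n{2\epsilon}\,\E\big(T(\mathbf X)-T(\mathbf X')\big)^2 .
\]
Then $\epsilon U[T]/n$ is the expected conditional variance of $T$ given the clean observations and their positions. It is the part of the variance caused by the values of the outliers. Put
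\[
a_\epsilon\coloneqq\nabla_\theta q/\delta=(1-\epsilon)Z_\theta p_\theta^\alpha s_\theta+\epsilon\nabla_\theta\log\delta
\]
and $\Gamma_\epsilon\coloneqq\E_\delta[a_\epsilon a_\epsilon^\top]$. Then $\E_\delta a_\epsilon=0$ and $\Gamma_0=Z_\theta\Ga$. By \eqref{eq:R2}, $a_\epsilon\to a_0$ in $L^2(\delta)$ as $\epsilon\to0$, uniformly on $\Theta_0$.

\begin{theorem}
\label{thm:mixture}
Assume (R) and \eqref{eq:R2}.

(a) Let $T$ be bounded, $\theta\in\Theta_0$ and $J\coloneqq\nabla_\theta\E_qT$. For every $n$, and every $\epsilon$ for which $\Gamma_\epsilon$ is invertible,
\[
U[T]\ge J^\top\Gamma_\epsilon^{-1}J .
\]

(b) Let $\epsilon=\epsilon_n\to0$ at any rate, and let $\Omega\subset\Theta_0$ be an open ball. Suppose that $T_n\to c^\top\theta$ in probability under the mixture, for each $\theta\in\Omega$. Then
\begin{equation}
\label{eq:avg}
\liminf_{n\to\infty}\int_\Omega U[T_n]\,d\theta\ge\int_\Omega\frac{c^\top[\Ga(\theta)]^{-1}c}{Z_\theta}\,d\theta .
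\end{equation}

(c) In the setting of (b), $U[c^\top\hat\theta]$ converges uniformly to the integrand on the right of \eqref{eq:avg}. If $\int_\Omega U[T_n]\,d\theta$ converges to the right side, then there are non-random $d_n(\theta)\to0$ such that
\[
\sqrt n\,\big(T_n-c^\top\hat\theta-d_n(\theta)\big)\to0
\]
in probability, when $\theta$ is drawn uniformly from $\Omega$.
\end{theorem}
\begin{proof}
The pair $(\mathbf X,\mathbf X')$ is exchangeable. Hence the bilinear form of $U$, evaluated at $T$ and $P_na_\epsilon$, is
\begin{multline*}
\frac1\epsilon\sum_i\E\big[T(\mathbf X)\big(a_\epsilon(X_i)-a_\epsilon(X_i')\big)\big]\\
=\sum_i\int\E_q[T\mid X_i=y]\,\nabla_\theta q(y)\,d\mu(y)=J .
\end{multline*}
Also $U[P_nf]=V_\delta[f]$ for $f\in L^2(\delta)$. So, for every $h\in\mathbb R^k$,
\begin{equation}
\label{eq:pyth}
U[T-h^\top P_na_\epsilon]=U[T]-2h^\top J+h^\top\Gamma_\epsilon h .
\end{equation}
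Taking $h=\Gamma_\epsilon^{-1}J$ proves (a).

For (b), let $\tilde T_n$ be $T_n$ truncated to a bounded interval whose interior contains the closure of $c^\top\Omega$. Then $U[\tilde T_n]\le U[T_n]$, and $\E_q\tilde T_n\to c^\top\theta$ boundedly on $\Omega$. Hence $J_n\coloneqq\nabla_\theta\E_q\tilde T_n\to c$ in the sense of distributions. Along any subsequence on which $\int_\Omega U[T_n]\,d\theta$ is bounded, (a) shows that $J_n$ is bounded in $L^2(\Omega)$. Thus $J_n\to c$ weakly in $L^2(\Omega)$ along it. Integrating \eqref{eq:pyth} with $h=\Gamma_0^{-1}c$ gives
\begin{multline}
\label{eq:excess}
\int_\Omega U[\tilde T_n]\,d\theta=\int_\Omega c^\top\Gamma_0^{-1}c\,d\theta\\
+\int_\Omega U[\tilde T_n-h^\top P_na_{\epsilon_n}]\,d\theta+o(1).
\end{multline}
This proves (b).

For (c) we need two bounds on $U$. Define $Qf(x)\coloneqq\E[f(X_1')\mid X_1=x]$ on $L^2(q)$. The operator $Q$ is self-adjoint, it fixes constants, and
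\[
\langle f,Qf\rangle=(1-\epsilon)\E_\theta f^2+\epsilon(\E_\delta f)^2=\E_qf^2-\epsilon V_\delta[f].
\]
Since $p_\theta/\delta=Z_\theta p_\theta^\alpha$ is bounded, $V_q[f]\le CV_\delta[f]$. Therefore $0\le Q\le1-\epsilon/C$ on functions of mean zero. The same then holds for $Q^{\otimes n}$. Moreover $I-Q^{\otimes n}\le\sum_i(I-Q_i)$, where $Q_i$ acts on the $i$th coordinate. As $U[T]=\frac n\epsilon\langle T,(I-Q^{\otimes n})T\rangle$, we obtain
\begin{equation}
\label{eq:twosided}
\frac nC\,V_q[T]\le U[T]\le n\sum_i\E_qV_{Y\sim\delta}\big[T(\mathbf X^{i,Y})\big].
\end{equation}
Here $\mathbf X^{i,y}$ is the sample with $X_i$ replaced by $y$.

Since $\int|q-p_\theta|\le2\epsilon_n\to0$, the statement \eqref{eq:good} applies for every small $\gamma$ and all large $n$. In particular $\hat\theta$ is consistent. Let $\theta'$ and $\theta''$ be the BHHJ estimates from $\mathbf X^{i,y}$ and $\mathbf X^{i,y'}$. Outside the exceptional event, subtracting their estimating equations gives
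\[
\big(\Ga+O(\gamma)\big)\,n(\theta'-\theta'')=\nabla m_{\theta'}(y)-\nabla m_{\theta'}(y').
\]
Hence $n(\theta'-\theta'')=\psi_\infty(y)-\psi_\infty(y')+O(\gamma)$, uniformly in $i$, $y$ and $y'$. The upper bound in \eqref{eq:twosided} now gives
\[
U[c^\top\hat\theta-c^\top P_n\psi_\infty]\le C\gamma^2+Cn^2C_\gamma e^{-n/C_\gamma}.
\]
As $\gamma$ is arbitrary, the left side tends to $0$ uniformly on $\Theta_0$. The functions $c^\top\psi_\infty$ and $h^\top a_0$ differ by a constant, and $\sqrt U$ is a seminorm. Therefore $U[c^\top\hat\theta-h^\top P_na_{\epsilon_n}]\to0$ and $U[c^\top\hat\theta]\to c^\top\Gamma_0^{-1}c$, both uniformly.

Finally, if $T_n$ attains the limit, \eqref{eq:excess} gives $\int_\Omega U[\tilde T_n-c^\top\hat\theta]\,d\theta\to0$. By the l0ower bound in \eqref{eq:twosided}, $\int_\Omega nV_q[\tilde T_n-c^\top\hat\theta]\,d\theta\to0$. Take $d_n=\E_q[\tilde T_n-c^\top\hat\theta]$, and note that $\tilde T_n=T_n$ with probability tending to one.
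\end{proof}

The shift $d_n$ cannot be omitted, since adding a constant to an estimator does not change $U$.

\section{Summary and Concluding Remarks}
\label{sec:summary}
Under condition (R), we determined all local asymptotic risk guarantees of the form \eqref{eq:guarantee} for a real linear function of the parameter. They are exactly those allowed by the Cram\'er--Rao inequalities \eqref{eq:CRLB}. The classical CRLB is one end of this family. At the other end, the inverse $\alpha$-Fisher information is the least cost of departing from the model, and the sandwich variance is the least sampling cost compatible with it. Up to asymptotic equivalence, only the BHHJ estimator attains both. For radii between $n^{-1/2}$ and $n^{-1/3}$, it is also minimax to second order and unique in the same sense (\textit{Theorem}~\ref{thm:minimax}). In this way $\Ga$ and $\Sa$ serve as benchmarks for all estimators, as was anticipated in \cite{DK1} for unbiased ones. For escort outliers in vanishing proportion, \textit{Theorem}~\ref{thm:mixture} identifies the one-observation bound of \cite{DK1}, averaged over the parameter, as the exact limit of the variance that the outliers cause. On a finite set, \textit{Remark}~\ref{rem:general} carries the description of the attainable pairs over to other smooth divergences.

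These results have limits. The optimality is relative to departures measured by $\Ba$, or to escort outliers. We do not claim that the BHHJ estimator is optimal for the mixture \eqref{eq:mixture} with an unrestricted $\delta$. We have also not found the exact minimax risk over a single neighborhood of radius proportional to $n^{-1/2}$, or the term of order $1/n$ for radii of order $n^{-1/3}$ and larger.

\end{document}
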